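# Hold Your Fire! A Byzantine Broadcast That Is Solvable but Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firing Rebels with Relay (FRR) is the all-or-nothing core of consistent broadcasting. We study deterministic, signature-free protocols for it on finite directed networks with at most $f$ byzantine agents, where only designated agents, the rebels, have to fire. We construct a network with two rebels, together with a value of $f$, on which FRR is solvable asynchronously but every solution computes the halting problem. More generally, every computable tree yields such a network on which an oracle computes a solution exactly when it computes an upper bound on an infinite branch. This holds both asynchronously and in lock-step rounds without a deadline. With $f$ part of the input, solvability is $\Sigma^1_1$-hard in the first model and $\Sigma^1_1$-complete in the second. Moreover, there is no computable ordinal $\alpha$ such that $\alpha$ levels of eventual mutual hope imply eventual common hope on all networks. In contrast, if every agent is a rebel and at least $2f+1$ agents can observe the trigger event, a finite graph condition decides solvability.

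## 1 Motivation and Background

The TARK'21 paper "Fire!" by Fruzsa, Kuznets and Schmid [9] reduces the consistent broadcasting primitive of Srikanth and Toueg [16] to three requirements. Enough observations of an event START must make the correct agents FIRE. Byzantine agents must be unable to cause this on their own. And once a correct agent fires, the others must eventually follow. The paper identifies *eventual common hope* as the knowledge needed for this problem, called FRR. Although this notion is a greatest fixed point, their Lifting Lemma shows that a single level of it suffices in systems that solve FRR with at least $3f+1$ agents.

That analysis was intended as a step towards two further goals: deciding from the communication guarantees of a system whether it can solve FRR, and obtaining protocols when it can. We pursue these goals for the simplest kind of guarantee, a fixed directed graph of reliable links. We allow the usual division of labor in a network: some agents observe START, some have to act, and the rest pass on information.

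With two acting agents, both goals turn out to be unattainable. The second fails in a strong sense: *on one particular finite network, FRR has a solution, but no algorithm solves it.* The task has no inputs besides START, and all agents know the network. The solution is even easy to describe: agents forward and echo messages, and a rebel fires when it has collected enough of them. What cannot be computed is how much is enough.

The reason is that a message can travel around a directed cycle any number of times, while a rebel must fire after finitely many laps. In our networks, chains of indistinguishable runs simulate a machine, and these lap counts become its inputs. The simulation yields an impossibility proof precisely when the machine halts. A correct protocol therefore has to keep supplying numbers large enough to keep the machine running.

**Related work:** When all correct agents must decide, solvability of byzantine consensus is governed by finite graph conditions. These are known for undirected networks [7, 8], for directed networks [17], for asynchronous approximate consensus [15], and in the presence of signatures [18]. For FRR with all correct agents firing, Rincon Galeana and Schmid [13] give necessary and sufficient communication requirements in terms of graph sequences.

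Undecidability is known when the *task* is the input, for wait-free computation [10] and, recently, for synchronous byzantine systems with five processes [19]. There, a solvable instance is solved in boundedly many rounds by a finite table. Solvability is thus computably enumerable, and solutions are computable. The role of computability in the LOCAL model, whose algorithms serve infinite families of graphs, is examined in [6]. We know of no earlier case in which a standard fault-tolerant primitive on a single finite network has only non-computable solutions. Halpern and Moses [11] already distinguished eventual common knowledge from the conjunction of its finite levels.

We borrow several techniques: running copies of a protocol on a covering graph [8], flooding with route information [7], echo broadcast [4, 16], and logging a computation to make it reversible [2]. The link between unbounded choices, infinite trees and high undecidability is classical [1, 12]. Lemma 10 encodes a vertex cover problem as a "double cut", in the spirit of [3].

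**Detailed contributions:** Theorem 4 turns any computable tree into a network with two rebels and determines exactly which oracles compute a deterministic solution of FRR on it. It yields solvable networks with no computable, or even hyperarithmetical, solution (Corollary 5), and it rules out every arithmetical or $\Pi^1_1$ criterion for solvability (Corollary 6). Theorem 17 shows that the Lifting Lemma has no analogue for such networks at any computable ordinal level. The networks use one-way links, and $f$ depends on the tree. Agents that need not fire are essential: Theorem 18 gives a finite criterion when there are none and at least $2f+1$ agents can observe START.

**Paper organization:** Section 2 fixes the model. Section 3 states the results and gives the constructions, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

A *network* consists of a finite set $\mathcal A$ of $n$ agents, directed *links* $y\to x$ between them, a set $O\subseteq\mathcal A$ of *observers*, a set $D\subseteq\mathcal A$ of *rebels*, and a number $f$. Messages are finite strings sent along links. A receiver knows the link on which a message arrived. There are no signatures.

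The *history* of an agent lists, for each of its steps, the messages received and whether START was observed. Only observers can observe START, and they may do so at any step. A *protocol* is an arbitrary function that assigns to each agent and history a finite set of actions, which are message transmissions or FIRE. Histories and actions are finite objects, so it makes sense to ask whether a protocol is computable, and to use it as an oracle.

A *run* proceeds in rounds $0,1,2,\dots$ and has a set $F$ of at most $f$ *faulty* agents, which send arbitrary messages, finitely many per round. The other agents are *correct*. They follow the protocol and take steps in infinitely many rounds. Links between correct agents deliver exactly the messages sent, after arbitrary finite delays. A run is *lock-step* if correct agents take a step in every round, all delays are one round, and START occurs only in round 0.

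We use the modalities of [9], with the rebels as the group. The atom $correct_i$ says that $i\notin F$, and $start$ says that a correct observer has observed START. The formula $K_i\varphi$ says that $\varphi$ holds at all points where $i$ has its present history, and $\Diamond$ means "now or later". Put
$$B_i\varphi:=K_i(correct_i\to\varphi),\qquad H_i\varphi:=correct_i\to B_i\varphi,\qquad E^{\Diamond H}\varphi:=\bigwedge_{i\in D}\Diamond H_i\varphi .$$
Eventual common hope $C^{\Diamond H}\varphi$ is the greatest fixed point of $\chi\mapsto E^{\Diamond H}(\varphi\wedge\chi)$.

A *tree* is a nonempty prefix-closed set $T\subseteq\mathbb N^{<\omega}$. A function $g$ *bounds a branch* of $T$ if $T$ has an infinite branch $\sigma$ with $\sigma(j)\le g(j)$ for all $j$. We use the following classical facts (see [14, Ch. 16]).

- Having an infinite branch is a $\Sigma^1_1$-complete property of primitive recursive trees, and hence is not $\Pi^1_1$.
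- Some computable tree has infinite branches but no hyperarithmetical one.
- The class $\Pi^1_1$ is effectively closed under number quantifiers and universal function quantifiers.

Our lower bounds use the method of [8]. Fix a protocol $P$ and take any collection of *copies* of agents. For each link $y\to x$, let each copy of $x$ *listen* to at most one copy of $y$, that is, receive whatever that copy sends to $x$. Let some copies of observers observe START in round 0, and run all copies in lock-step. Suppose that $|F|\le f$, that one copy is chosen for each agent outside $F$, and that the chosen copies listen to each other along all links between these agents. Then their histories are those of a lock-step run with faulty set $F$. Indeed, a faulty agent can send on each outgoing link whatever the chosen receiver gets there.

A *path* is a sequence of agents joined by links. It *avoids* $F$ if none of its agents, including its endpoints, lies in $F$. A *walk* is a path that starts at an observer. Repetitions and length zero are allowed. For every agent $x$ and set $S$ of walks ending at $x$, form a copy $\langle x,S\rangle$. It observes START iff the one-agent walk $x$ is in $S$. On the link $y\to x$, it listens to $\langle y,\{w\text{ ending at }y: wx\in S\}\rangle$.

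A set $W$ of walks is *$F$-coherent* if $w\in W\Leftrightarrow wx\in W$ whenever $w$ ends at $y$, $y\to x$, and $x,y\notin F$. Let $W_x$ be the set of walks in $W$ that end at $x$.

**Lemma 1 (Copies).**

1. The history of $\langle x,S\rangle$ through round $t$ can be computed from $P$ and the walks in $S$ with at most $t$ links.
2. If $|F|\le f$ and $W$ is $F$-coherent, there is a lock-step run with faulty set $F$ in which every correct $x$ has the history of $\langle x,W_x\rangle$.

*Proof.* The first claim follows by induction on $t$. For the second, coherence says that the copies $\langle x,W_x\rangle$ with $x\notin F$ listen to each other. ∎

## 3 The Firing Rebels Problem on Networks

**Definition 2 (FRR on a network).** A protocol *solves FRR* if all its runs satisfy:

- (C) *Correctness:* If at least $f+1$ correct observers observe START, every correct rebel eventually fires.
- (U) *Unforgeability:* A correct rebel fires only if a correct observer has observed START.
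- (R) *Relay:* If one correct rebel fires, every correct rebel eventually fires.

It solves FRR *in lock-step* if all its lock-step runs satisfy these conditions. In neither case is there a deadline.

**Remark 3 (Relation to the original problem).** In [9], all agents are observers and rebels. Our (C) is the observational variant discussed in [9, Remark 2], which goes back to [5]. Its premise does not depend on the protocol. A missing link may also be read as a link without any delivery guarantee: our protocols can ignore it, and our lower bounds can let it lose everything.

**Theorem 4 (Computational content of firing).** From a decision procedure for a tree $T$ one can compute a network $\mathcal N_T$, with two rebels and $2f+1$ observers, such that the following are equivalent for every oracle $\Theta$:

1. $\Theta$ computes a protocol that solves FRR on $\mathcal N_T$.
2. $\Theta$ computes a protocol that solves FRR on $\mathcal N_T$ in lock-step.
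3. $\Theta$ computes a function that bounds a branch of $T$.

In particular, FRR is solvable on $\mathcal N_T$ iff $T$ has an infinite branch.

**Corollary 5 (Solvable but not computable).** There is a network with two rebels on which FRR is solvable and every solution computes the halting problem. There is another on which FRR is solvable and no solution is hyperarithmetical. Both lower bounds also apply to lock-step solutions.

*Proof.* Let $\sigma\in T$ iff, for each $j<|\sigma|$, either $\sigma(j)=0$ and machine $j$ does not halt within $|\sigma|$ steps, or machine $j$ halts after exactly $\sigma(j)-1$ steps. This tree has exactly one infinite branch, and any bound on it decides halting.

For the second claim, use a computable tree with infinite branches but no hyperarithmetical one. If $g$ bounds a branch, then the leftmost branch below $g$ is computable from the jump of $g$. Hence $g$ is not hyperarithmetical. ∎

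**Corollary 6 (Deciding solvability).** Whether FRR is solvable on a given network is $\Sigma^1_1$-hard, already for two rebels. Whether it is solvable in lock-step is $\Sigma^1_1$-complete.

Hardness is immediate from Theorem 4, and the upper bound is proved in the Appendix. We now prove the theorem, by way of an intermediate combinatorial model.

### 3.1 Modeling

A board describes part of a network. Its settings stand for choices of faulty agents, with "open" meaning correct. Its states record the routes along which a report has arrived.

**Definition 7 (Boards).** A *board* is a finite directed graph of *cells* together with a nonempty finite set of *settings*. A cell without incoming edges is an *entry*, and every cell must be reachable from an entry. Each setting declares every cell *open* or *closed*, and *marks* some open entries with 0 or 1. The *mirror* of a board is obtained by exchanging the two marks.

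A *trail* is a sequence of cells that starts at an entry and follows edges. A *state* of a setting is a set $X$ of trails ending in open cells such that:

- if the trails $w$ and $wc$ both end in open cells, then $w\in X\Leftrightarrow wc\in X$;
- entries marked 1, viewed as one-cell trails, are in $X$, and entries marked 0 are not.

States of two settings *agree* if they contain the same trails among those ending in cells open in both. A state *retains* a set $Q$ of trails if it contains every trail of $Q$ that ends in a cell open in its setting.

**Definition 8 (Defences).** A *defence* of a board is a nonempty family of nonempty finite sets of trails, called *triggers*, such that every state, of any setting, that retains some trigger includes some trigger.

A trigger is the evidence on which a rebel fires. The part of it held by correct agents is retained, and it must grow into enough evidence for the other rebel.

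### 3.2 From Boards to Networks

The adversary may corrupt *any* $f$ agents. The following network makes the settings its only useful choices.

**Definition 9 (Network of a board).** Let the board $\mathfrak B$ have $m$ settings and $k-1$ cells, of which $\kappa_\ell$ are closed in setting $\ell$. Put $f:=4km-k+1$. With $b\in\{0,1\}$ and $\ell$ ranging over settings, the agents of $\mathcal N(\mathfrak B)$ are:

- an agent $s$, the rebels $p$ and $q$, and the cells;
- groups $A_b$ of $f$ *gates* each, and groups $V_b$ of $f+1$ agents each;
- groups $G_{\ell,b}$ of $2k$ agents each, and groups $J_\ell$ of $3k-\kappa_\ell$ agents;
- a group $Z$ of $3f+1$ agents.

The observers are $s$ and the $2f$ gates. The links are as follows, where an arrow between groups stands for all links from the first to the second:

- the edges of the board, and links from $s$ to all entries, to $A_b$, to $V_b$ and to $G_{\ell,b}$;
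- $V_b\to A_b$, $\;V_b\to J_\ell$, $\;J_\ell\to G_{\ell,b}$, $\;G_{\ell,b}\to A_b$, and $G_{\ell,1}\to G_{\ell',0}$ for $\ell\ne\ell'$;
- $c\to G_{\ell,b}$ whenever the cell $c$ is closed or marked $b$ in $\ell$;
- $A_b\to Z$, $\;Z\to Z$, and links from $Z$ and from all cells to both rebels.

Let $F_\ell$ consist of $s$, the group $J_\ell$, the cells closed in $\ell$, and all $G_{\ell',b}$ with $\ell'\ne\ell$. Its size is $1+3k+4k(m-1)=f$.

**Lemma 10 (Selection).** Suppose that $|F|\le f$, that $F$ includes neither $A_0$ nor $A_1$, and that no agent has $F$-avoiding paths to both $A_0$ and $A_1$. Then $F=F_\ell$ for some setting $\ell$.

*Proof.* Call a group *alive* if it is not included in $F$. All $A_b$ and $V_b$ are alive, so $s\in F$. The groups $J_\ell$ and $G_{\ell,b}$ cannot both be alive, since a member of $V_{1-b}$ would then reach both $A_0$ and $A_1$. Nor can $G_{\ell,1}$ and $G_{\ell',0}$ for $\ell\ne\ell'$, since a member of the former would.

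Suppose that no $\ell$ has both $G_{\ell,0}$ and $G_{\ell,1}$ alive. For each $\ell$, the set $F$ then includes either both groups, which have $4k$ agents, or one of them and $J_\ell$, which have $5k-\kappa_\ell>4k$. This gives $|F|\ge 4km+1>f$.

So both groups are alive for some $\ell$. Then $F$ includes $J_\ell$ and all $G_{\ell',b}$ with $\ell'\ne\ell$. It also contains every cell closed in $\ell$, as such a cell has links to both groups. Hence $F\supseteq F_\ell$, and equality follows by counting. ∎

The next two lemmas, proved in the Appendix, give a sufficient and a necessary condition for solving FRR on this network.

**Lemma 11 (Defences yield protocols).** If $\mathfrak B$ and its mirror have defences that are computably enumerable in $\Theta$, then $\Theta$ computes a protocol that solves FRR on $\mathcal N(\mathfrak B)$. Its rules for sending messages are computable and do not depend on the defences.

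**Lemma 12 (Protocols separate states).** Let $P$ solve FRR on $\mathcal N(\mathfrak B)$ in lock-step. The states of each setting can be divided into *firing* and non-firing ones so that:

1. two states that agree are both firing or both non-firing;
2. a state containing all trails that end in open cells is firing, and an empty state is not;
3. from $P$ and a firing state $X$ of $\ell$, one can compute a number $t$ such that every state of $\ell$ that coincides with $X$ on trails of at most $t$ cells is firing.

### 3.3 From Programs to Boards

A *program* has finitely many locations, including distinct locations *begin* and *halt*, finitely many stacks over finite alphabets, and one counter. Each of its finitely many instructions leads from a location to a location. It simultaneously applies one of *skip*, *push $a$*, *pop $a$* to each stack, and one of *skip*, *dec*, *zero*, *read* to the counter.

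The operation *pop $a$* is enabled only if $a$ is on top. The operation *dec* is enabled only if the counter is positive, and decreases it by one. The test *zero* is enabled only if the counter is 0. The other operations are always enabled, and *read* sets the counter to the next number of an infinite input sequence. Computations start at *begin* with empty stacks and counter 0.

**Definition 13 (Normal programs).** A program is *normal* if:

- (N1) The counter is used only in *input blocks*. Such a block consists of a *read* instruction into a location $v$, a *dec* instruction from $v$ to $v$, and a *zero* instruction out of $v$. None of the three pops a stack, only the second is a loop, and no other instruction enters or leaves $v$.
- (N2) No instruction enters *begin* or leaves *halt*. The only instruction leaving *begin* is the *read* of an input block.
- (N3) In each reachable configuration outside *halt*, exactly one outgoing instruction is enabled, and no outgoing instruction attempts to pop an empty stack.
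- (N4) Every instruction pushes its own name onto a special stack, the *log*.

A Turing machine that starts by requesting a number, and may request more later, translates effectively into a normal program. Two stacks hold the tape, and the *dec* loops copy inputs in unary onto a third. The first instruction pushes bottom symbols, which are put back immediately whenever they are popped.

Let $M_T$ be a normal program that, after reading $h(0),\dots,h(j)$, checks whether $T$ has a node of length $j+1$ bounded pointwise by these numbers. If so, it reads the next number, and otherwise it halts. By König's lemma,
$$M_T\text{ runs forever on input }h\quad\Longleftrightarrow\quad h\text{ bounds a branch of }T.\tag{1}$$

**Registers.** We store a configuration in subsets of $\mathbb N$, called *registers*. For each stack and symbol $a$, one register holds the depths at which $a$ occurs, with the top at depth 0. A further register holds $[\nu]:=\{0,\dots,\nu-1\}$, where $\nu$ is the counter value.

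Write $0R:=\{d+1:d\in R\}$ and $1R:=0R\cup\{0\}$. The operation *put $b$* changes $R$ to $bR$, and *take $b$* changes $bR$ to $R$. Thus *push $a$* is *put 1* on the register of $a$ and *put 0* on the other registers of that stack. Likewise, *pop $a$* is *take 1* on the register of $a$ and *take 0* on the others. On the counter, *dec* is *take 1* and *zero* is *take 0*.

The board $\mathfrak B_T$ has four cells for each register, with edges $e\to c_0\to c_1\to c_2\to c_0$. Their trails are $\tau_{-1}=e$ and $\tau_j=\tau_{j-1}c_{j\bmod 3}$ for $j\ge0$. In each setting, a register is in one of five modes.

| mode | open cells | trails that represent $R$ |
|---|---|---|
| rest | $c_1,c_2$ | $\tau_{3d+1},\tau_{3d+2}$ for $d\in R$ |
| in | $e,c_2,c_0$ | $\tau_{3d-1},\tau_{3d}$ for $d\in R$ |
| out | $e,c_0,c_1$ | $\tau_{3d},\tau_{3d+1}$ for $d\in R$, and $\tau_{-1}$ if $0\in R$ |
| full | all | all trails (there is no parameter $R$) |
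| off | none | none |

In each of the first three modes, a state contains either all or none of the trails listed for a given depth $d$.

**Settings.** Every location is a setting in which all registers are at rest. An instruction $\iota$ from $u$ to $v$ contributes two more settings, $\iota'$ and $\iota''$. The next table gives the mode of each register in them and the mark of its entry when that is open. The parentheses show the represented sets during an execution of $\iota$.

| operation | $u$ | $\iota'$ | $\iota''$ | $v$ | mark of $e$ |
|---|---|---|---|---|---|
| skip | rest($R$) | rest($R$) | rest($R$) | rest($R$) | none |
| put $b$ | rest($R$) | in($bR$) | out($bR$) | rest($bR$) | $b$ |
| take $b$ | rest($bR$) | out($bR$) | in($bR$) | rest($R$) | $b$ |
| read $\nu$ | rest($\emptyset$) | off | full | rest($[\nu]$) | 1 |

Two last settings, $\top$ and $\bot$, have all registers off. We call the following unordered pairs *adjacent*: $\{\top,\mathit{begin}\}$, $\{\mathit{halt},\bot\}$, and $\{u,\iota'\}$, $\{\iota',\iota''\}$, $\{\iota'',v\}$ for each instruction.

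**Control cells.** For each ordered pair $(\ell,\ell')$ of distinct non-adjacent settings with $\ell\ne\bot$ and $\ell'\ne\top$, the board has an isolated cell $y_{\ell\ell'}$. It is open and marked 1 in $\ell$, open and marked 0 in $\ell'$, and closed in all other settings. The setting therefore determines which control cells a state contains, and no control cell is open in two adjacent settings.

Each computation now has an *itinerary* of states. It starts with the unique state of $\top$, moves to *begin* with empty registers, and then follows the second table. The first table shows that consecutive states agree, with one exception. At the end of a *read*, mode full agrees with rest($\mathbb N$), whereas the itinerary continues with rest($[\nu]$). This is where a protocol has to supply a number.

**Lemma 14 (Protocols yield bounds).** Every protocol $P$ that solves FRR on $\mathcal N(\mathfrak B_T)$ in lock-step computes a function that bounds a branch of $T$.

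*Proof.* We run $M_T$ and choose its inputs so that all states on the itinerary are firing. The state of $\top$ is firing by Lemma 12(2), since all its open cells are marked 1. By Lemma 12(1), this property passes from state to state, except at the end of a *read*.

There, it passes to the state $X$ with the correct stack registers and with rest($\mathbb N$) as counter register. This state is a computable set. Obtain $t$ from Lemma 12(3) and supply $t$ as the input. The resulting state, with counter register rest($[t]$), differs from $X$ only on trails of more than $t$ cells. So it is firing.

The computation never reaches *halt*. Otherwise its last state would agree with the unique state of $\bot$, which is empty and hence non-firing. Thus we supply infinitely many numbers, computably in $P$, and (1) applies. ∎

The converse requires more, because an adversary need not follow an itinerary. It may jump between settings, take a wrong branch, or run the program backwards. The Appendix shows that none of this helps.

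**Lemma 15 (Bounds yield defences).** If $g$ bounds a branch of $T$, then $\mathfrak B_T$ has a defence that is computably enumerable in $g$. The mirror of $\mathfrak B_T$ always has a computably enumerable defence.

*Proof of Theorem 4.* Let $\mathcal N_T:=\mathcal N(\mathfrak B_T)$. The first condition trivially implies the second. The second implies the third by Lemma 14. The third implies the first by Lemmas 15 and 11. ∎

**Remark 16 (A single sender).** Theorem 4 also holds for consistent broadcasting of one fixed message from $s$ to $p$ and $q$. Here $s$ is the only observer, Relay is unchanged, and for correct $s$ the correct rebels must fire iff $s$ observes START. For the upper bound, a gate treats a message from $s$ as START. The lower bound is unchanged, because the only two runs to which the proof of Lemma 12 applies (C) and (U) have a correct $s$.

### 3.4 The Level of Knowledge

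For ordinals $\alpha$, define the levels of eventual mutual hope by
$$\chi_\alpha:=\bigwedge_{\beta<\alpha}E^{\Diamond H}(start\wedge\chi_\beta).$$
These levels decrease to $C^{\Diamond H}start$. The Lifting Lemma [9, Lemma 26] gives conditions under which the limit is reached at $\chi_1=E^{\Diamond H}start$. Call a run *triggered* if at least $f+1$ correct observers observe START in it. Both theorems below are proved in the Appendix.

**Theorem 17 (No lifting at any computable level).** For every computable ordinal $\alpha$, there are a network with two rebels and a computable protocol with the following properties. In the system of all runs of this protocol, $\chi_\alpha$ holds at time 0 of every triggered run, but $C^{\Diamond H}start$ fails at time 0 of some triggered run. Moreover, no protocol solves FRR on this network.

The picture is different when all agents have to fire. Let $\mathrm{reach}_u(X)$ be the set of agents with an $X$-avoiding path to $u$. Condition (ii) below is the 3-reach condition for consensus [15, 17], and the proof adapts the methods of those papers.

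**Theorem 18 (All agents are rebels).** Let $D=\mathcal A$ and $|O|\ge2f+1$. Then FRR is solvable iff, for all sets $F,F',F''$ of at most $f$ agents and all $u\notin F\cup F'$ and $v\notin F\cup F''$:

- (i) at most $f$ members of $O\setminus F$ lie outside $\mathrm{reach}_u(F\cup F')$;
- (ii) $\mathrm{reach}_u(F\cup F')\cap\mathrm{reach}_v(F\cup F'')\ne\emptyset$.

In that case, it has a computable solution in which correct agents send boundedly many messages.

## 4 Conclusions and Future Work

When all agents fire and at least $2f+1$ can observe START, the links of a network tell us whether FRR is solvable and how to solve it. With two rebels served by other agents, solvability is $\Sigma^1_1$-hard, and a solvable network may admit no algorithm. The customary permission for agents to use arbitrary functions of their histories, which knowledge-based protocols rely on, thus changes what is solvable even for a basic broadcast primitive on a fixed finite network.

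Our construction leaves open what happens for bidirectional links, for small fixed $f$, and for randomized protocols. We have also determined the exact complexity of solvability only in lock-step. For asynchronous runs we have proved hardness, but no matching upper bound.

## Appendix

### Proof of Lemma 11

The protocol has three parts.

*Flooding.* All agents outside $Z\cup\{p,q\}$ take part. Agent $s$ *holds* the walk $s$ once it observes START. Agent $x$ holds $wx$ once it receives from $y$ a walk $w$ from $s$ to $y$. Every held walk is sent on all outgoing links. Note that the walks from $s$ to cells are exactly the walks $sw$ with $w$ a trail. Also, no path leads from a gate to a cell or to another gate.

*Echoing.* A gate *posts* a message by sending it to $Z$. It posts the walks it holds, and it posts START if it observes START. A member of $Z$ echoes the pair $(\gamma,\mu)$ to $Z$ and to the rebels once it has received $\mu$ from the gate $\gamma$, or echoes of that pair from $f+1$ members of $Z$. A rebel *accepts* a pair once it has echoes from $2f+1$ members.

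If $\gamma$ is correct, a correct rebel eventually accepts $(\gamma,\mu)$ if $\gamma$ posts $\mu$. It does so only after that post, because the first correct echo must be caused by $\gamma$. Further, correct rebels eventually accept the same pairs: an accepted pair has $f+1$ correct echoes, so all correct members of $Z$ echo it.

*Firing.* A rebel fires if, for some set $\Gamma$ of $f$ gates, it has accepted START from every gate in $\Gamma$ and one of the following holds.

- (a) It has accepted something from a gate outside $\Gamma$.
- (b) It has accepted $(\gamma,w)$ for every $\gamma\in\Gamma$ and every walk $w$ from $s$ to $\gamma$ with at most $2n$ links. In addition, for some trigger $Q$ and every $w\in Q$, it has received $sw$ from the last cell of $w$.

In (b), triggers come from the defence of the mirror if $\Gamma=A_0$, and from the defence of $\mathfrak B$ otherwise. At its $j$-th step, the rebel uses the triggers found in $j$ steps of enumeration. The protocol is thus computable in $\Theta$, and a condition that becomes true is eventually noticed.

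**(U).** Suppose that a correct rebel fires using $\Gamma$ while no correct observer has observed START. Then all gates in $\Gamma$ are faulty, so $F=\Gamma$. Hence no correct agent has held a walk, the other gates have posted nothing, and the cells have sent nothing. As triggers are nonempty, neither (a) nor (b) holds.

**(C).** Among $f+1$ correct observers that observe START, choose a set $\Gamma$ of $f$ gates. If the remaining observer is a gate, (a) becomes true. Otherwise it is $s$. If some gate $\gamma\notin\Gamma$ is correct, it posts $s\gamma$, and again (a) becomes true. If not, $F$ consists of the $f$ gates outside $\Gamma$. Then all walks from $s$ to $\Gamma$ and to the cells are eventually held, and (b) becomes true.

**(R).** Let both rebels be correct and, by symmetry, let $p$ fire using $\Gamma$. Rebel $q$ accepts the same pairs as $p$. If anything is ever accepted from a gate outside $\Gamma$, then $q$ fires by (a). Assume that this never happens, so that $p$ fired by (b), with a trigger $Q$. If all cells are correct, $q$ receives the same walks from them and fires.

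So assume that $F$ contains a cell. It then contains fewer than $f$ gates. Hence each of $A_0$, $A_1$, $\Gamma$ and the set $\Gamma'$ of remaining gates has a correct member. We make two observations.

- An agent with an $F$-avoiding path to $\Gamma'$ never holds a walk. Otherwise an extension of that walk would be posted by a correct gate in $\Gamma'$ and accepted.
- An agent $x$ with an $F$-avoiding path to $\Gamma$ holds every walk $w$ from $s$ to $x$ with at most $n$ links. To see this, extend $w$ by a shortest such path. By (b), the correct gate at its end holds the extension. Tracing it back through correct agents shows that $x$ holds $w$.

Every agent is reachable from $s$, so no agent has $F$-avoiding paths to both $\Gamma$ and $\Gamma'$. Applied to a correct member of $V_b$, this shows that $A_b\setminus F$ lies entirely in $\Gamma$ or entirely in $\Gamma'$. Both of these have correct members. So, for some $b$, we have $A_b\setminus F\subseteq\Gamma$ and $A_{1-b}\setminus F\subseteq\Gamma'$. Lemma 10 now gives $F=F_\ell$ for some $\ell$. Since $F_\ell$ contains no gate, $\Gamma=A_b$.

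The correct cells are exactly those open in $\ell$. Let $X$ be the set of trails $w$ such that $sw$ is eventually held by a correct cell. By the flooding rule, $X$ satisfies the first condition on states. An entry marked $b$ reaches $\Gamma$ through the correct group $G_{\ell,b}$, so it belongs to $X$. An entry marked $1-b$ reaches $\Gamma'$ through $G_{\ell,1-b}$, so it does not.

Thus $X$ is a state of $\ell$, on $\mathfrak B$ if $b=1$ and on the mirror if $b=0$. It retains $Q$, because correct cells send only walks they hold. So it includes a trigger of the relevant defence. Rebel $q$ eventually receives these finitely many walks and fires by (b). ∎

### Proof of Lemma 12

For a rebel $i$ and a set $Y$ of trails, let $S_i(Y)$ consist of all walks to $i$ that contain a member of $A_1$, together with the walks $swi$ for $w\in Y$. Say that *$Y$ fires $i$* if the copy $\langle i,S_i(Y)\rangle$ ever fires. Every walk to $i$ either contains exactly one gate or has the form $swi$ with $w$ a trail. We apply Lemma 1(2) to three kinds of coherent sets.

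First, the set of walks containing no member of $A_0$ is $A_0$-coherent. In its run, the $f+1$ correct observers in $A_1\cup\{s\}$ observe START. By (C), the set of all trails fires $p$.

Second, the set of walks containing a member of $A_1$ is $A_1$-coherent. In its run, no correct observer observes START. By (U), the empty set does not fire $p$.

Third, let $X$ be a state of $\ell$. Call $Y$ a *completion* of $X$ if its trails ending in open cells are exactly those of $X$. Given completions $Y_p$ and $Y_q$, let $W$ consist of:

- all walks that contain a member of $A_1$ or end in $V_1\cup G_{\ell,1}$;
- all walks $svx$ with $v\in V_1$ and $x$ in some $J_{\ell'}$;
- the walks $sw$ for $w\in X$, and $swi$ for $i\in\{p,q\}$ and $w\in Y_i$.

We check that $W$ is $F_\ell$-coherent by listing all links between agents outside $F_\ell$.

- For links from $V_b$ or $G_{\ell,b}$ to $A_b$, and from $V_b$ to $J_{\ell'}$, both a walk and its extension are in $W$ if $b=1$, and neither is if $b=0$.
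- The same holds for a link from an open cell to $G_{\ell,b}$. That cell is an entry $e$ marked $b$, and $se$ is the only walk ending there.
- Links between open cells are covered by the definition of a state, and links from open cells to rebels by that of a completion.
- For links leaving a gate or $Z$, both a walk and its extension are in $W$ iff the walk contains a member of $A_1$.

Since $W_i=S_i(Y_i)$, condition (R) shows that $Y_p$ fires $p$ iff $Y_q$ fires $q$. Keeping $Y_q$ fixed, we see that either all completions of $X$ fire $p$ or none does. Call $X$ firing in the first case.

If $X$ and $X'$ agree, then $X\cup X'$ is a completion of both, which proves (1). Claim (2) follows from the first two coherent sets. For (3), simulate $\langle p,S_p(X)\rangle$ until it fires, say in round $t$, and apply Lemma 1(1). ∎

### Proof of Lemma 15

**The board.** By (1), $M_T$ runs forever on every input $h$ with $h\ge g$ pointwise. As triggers we take the states on the itineraries of these computations, with one change to make them finite. In mode full, during a step that reads $\nu$, we keep only the counter trails $\tau_j$ with $j<3\nu$.

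Each trigger comes from a finite part of a computation, so the family is computably enumerable in $g$. A trigger at setting $\ell$ is nonempty, because $\ell\notin\{\mathit{halt},\bot\}$ and it therefore contains $y_{\ell\bot}$. We first show:

> $(*)$ If $Q$ and $Q'$ are consecutive triggers of an itinerary, in either order, then every state of the setting of $Q'$ that retains $Q$ includes $Q'$.

The control cells of $Q'$ are forced by their marks, and so is a register in mode full. A register in mode off contributes nothing. In the other modes, consider a depth represented in $Q'$. By the two tables, its trails include either a trail of $Q$ or an entry marked 1, and this forces all of them. For the passage from full to rest($[\nu]$), we use that $3d+1<3\nu$ for $d<\nu$. This proves $(*)$, separately for each register.

Now let $Q$ be a trigger at $\ell$, and let $X$ be a state of $\ell'$ that retains $Q$. If $\ell'=\ell$, then $X\supseteq Q$. If $\ell'=\top$, then $X$ is itself a trigger. Otherwise $\ell'$ is adjacent to $\ell$, for if it were not, $y_{\ell\ell'}\in Q$ would be open and marked 0 in $\ell'$.

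If $\ell$ is not a location, all adjacent settings occur next to $Q$ on its itinerary, and $(*)$ applies. So let $\ell$ be a location. We use the following test. Suppose that a register contains depth 0 in $Q$ and is in mode out in $\ell'$. Then $X$ contains $\tau_1$, hence $\tau_0$ and $e$, so the mark of $e$ must be 1.

*Case 1: $\ell'=\iota''$ for an instruction $\iota$ entering $\ell$.* By (N2) and (N4), the log is nonempty, and its top names the instruction last executed. In $\iota''$, all log registers are in mode out, and only the register of $\iota$ has mark 1. By the test, $\iota$ was the last instruction executed. So $(*)$ applies to the preceding trigger.

*Case 2: $\ell'=\iota'$ for an instruction $\iota$ leaving $\ell$.* If $\iota$ pops $a$, the stack is nonempty by (N3), and the test shows that its top is $a$. If $\iota$ performs *zero*, the test shows that the counter is 0. So either $\iota$ is enabled and $(*)$ applies to the next trigger, or $\iota$ performs *dec* while the counter is 0.

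In the latter case, by (N1), the computation has just read some number $\nu$ and executed the loop $\nu$ times. Raise this input to $\nu+1$. The input sequence still dominates $g$. After $\nu$ loops, the new computation has the same stacks and has counter 1. Its next trigger lies at $\iota'$ and has counter register out($\{0\}$). The state $X$ includes this register because its entry is marked 1. It includes the other registers by $(*)$, and the control cells by their marks. This completes the defence of $\mathfrak B_T$.

**The mirror.** Let $\rho$, $\delta$ and $\zeta$ be the *read*, *dec* and *zero* instructions of the first input block, and let $v$ be its loop location. Call $\top$, *begin*, $\rho'$, $\rho''$ *early*, call $v,\delta',\delta'',\zeta'$ *inner*, and call all other settings *late*. By (N1) and (N2), the only adjacent pairs between different classes are $\{\rho'',v\}$ and $\{\zeta',\zeta''\}$. In the mirror, the entry of the counter register is marked 0 in $\rho'',\delta',\delta''$, and is marked 1 in $\zeta'$.

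For an inner or late setting $\ell$, let $Y_\ell$ be the set of all cells $y_{\ell'\ell}$. These are marked 1 in the mirrored setting $\ell$, and $y_{\top\ell}$ is among them. A late setting has the single trigger $Y_\ell$. An inner setting has triggers $Q(\ell,d)$, which consist of $Y_\ell$ and the counter trails representing $\{d\}$ in the mode of $\ell$. Here $d\ge0$ for $v$ and $\zeta'$, and $d\ge1$ for $\delta'$ and $\delta''$.

Let a state of $\ell'$ retain a trigger at $\ell\ne\ell'$. The control cells force $\ell'$ to be $\bot$ or adjacent to $\ell$. Every state of a late setting, such as $\bot$, includes the trigger of that setting. Every state of $\zeta'$ includes $Q(\zeta',0)$. A move from $v$ to $\rho''$ is impossible, since in $\rho''$ all counter cells are open and no state contains a counter trail.

For the remaining moves, the first table shows which trigger is included:
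$$Q(\zeta',d)\to Q(v,d),\qquad Q(v,d)\leftrightarrow Q(\delta',d),$$
$$Q(\delta',d)\leftrightarrow Q(\delta'',d),\qquad Q(\delta'',d+1)\leftrightarrow Q(v,d).$$
The only case not covered is a move from $Q(v,0)$ to $\delta'$. It is impossible because of the mark 0. ∎

### Proof of Corollary 6

It remains to show that lock-step solvability is $\Sigma^1_1$. Give the sets of walks the Cantor topology. We claim that FRR is solvable in lock-step iff there are open sets $\Phi_i$, for $i\in D$, with the following property. For every $F$ with $|F|\le f$ and every $F$-coherent $W$, conditions (C), (U) and (R) hold when "$o$ observes START" is read as $o\in W$ and "$i$ fires" is read as $W_i\in\Phi_i$.

Given a protocol, let $\Phi_i$ be the set of all $S$ for which $\langle i,S\rangle$ fires, and use Lemma 1. Conversely, let all agents flood walks from all observers, but let an agent come to hold a walk with $t$ links only in round $t$. In a lock-step run, the walks held by correct agents form an $F$-coherent set $W$. By round $t$, rebel $i$ knows exactly which walks with at most $t$ links are in $W_i$. It fires once this information implies $W_i\in\Phi_i$. As $\Phi_i$ is open, this solves FRR in lock-step.

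Code each $\Phi_i$ by a set of basic clopen sets. Condition (C) says that certain effectively compact sets are included in open sets. Conditions (U) and (R) say that, for each basic set in the code, an effectively compact set is empty or is included in an open set, respectively. By compactness, these statements are arithmetical in the codes. The existence of suitable codes is therefore $\Sigma^1_1$. ∎

### Proof of Theorem 17

For a primitive recursive tree $T$, let $I_T$ be the system of all runs of the flooding and echoing rules on $\mathcal N_T$. Adding a firing rule changes no histories. Let $\mathcal S$ be the set of indices of those $T$ for which $\chi_\alpha$ holds at time 0 of every triggered run of $I_T$.

A run is coded by a function, and being a run of $I_T$, or a triggered one, is arithmetical. The operator $K_i$ adds a universal quantifier over runs. The operator $\Diamond$ and a conjunction over smaller ordinal notations add number quantifiers. All of them occur positively in $\chi_\alpha$. By effective transfinite recursion along a notation for $\alpha$, truth of $\chi_\alpha$ is $\Pi^1_1$ uniformly in $T$. Hence $\mathcal S$ is $\Pi^1_1$.

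Suppose that $T$ has an infinite branch. By Lemmas 15 and 11, some firing rule on $I_T$ solves FRR. We show by induction on $\beta$ that $\chi_\beta$ holds throughout every run in which all correct rebels fire. Let $\beta'<\beta$, and let $i$ be a rebel in such a run. If $i$ is faulty, its hopes hold trivially. Otherwise, consider any time after $i$ has fired. Every point at which $i$ is correct and has the same history satisfies $start$ by (U). It also satisfies $\chi_{\beta'}$, by (R) and the induction hypothesis. Thus $\Diamond H_i(start\wedge\chi_{\beta'})$ holds throughout the run, which completes the induction. By (C), the index of $T$ is in $\mathcal S$.

So $\mathcal S$ contains all indices of trees with an infinite branch. Since the set of these indices is not $\Pi^1_1$, the set $\mathcal S$ also contains the index of a tree $T$ without one. By Theorem 4, FRR is unsolvable on $\mathcal N_T$.

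Finally, suppose that $C^{\Diamond H}start$ held at time 0 of all triggered runs of this $I_T$. As in [9, Theorem 16], let rebel $i$ fire when $B_i(start\wedge C^{\Diamond H}start)$ holds. By the fixed point equation, $C^{\Diamond H}start$ implies that all correct rebels eventually fire. This gives (C). It also gives (R), and (U) holds as well, because the beliefs of a correct agent are true. This contradicts unsolvability. ∎

### Proof of Theorem 18

*Necessity.* For a set $X$ of at most $f$ agents, a *layer for $X$* consists of one copy of each agent outside $X$, with these copies listening to each other. Layers for $X$ and $X'$ can be glued by identifying their copies of each agent in $\mathrm{reach}_u(X\cup X')$. This is consistent, because an in-neighbor of such an agent that occurs in both layers belongs to the same reach set.

If (i) fails, glue layers for $F$ and $F'$ along $\mathrm{reach}_u(F\cup F')$. Give START to $f+1$ observers of the first layer that lie outside this set. By (C) in the first layer, $u$ fires. This violates (U) in the second.

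If (ii) fails, take layers for $F'$, $F$ and $F''$. Glue the first two along $\mathrm{reach}_u(F\cup F')$, and the last two along $\mathrm{reach}_v(F\cup F'')$. These sets are disjoint, so the first and third layers share no copy. Give START to the observers of the first layer, of which there are at least $f+1$. Then $u$ fires by (C) in the first layer, and $v$ fires by (R) in the second. This violates (U) in the third.

*Sufficiency.* An agent that becomes *ready* announces this along all simple paths. Each message carries its path, and each receiver checks the last link. An announcement thus eventually arrives along a simple path of correct agents iff its first agent becomes ready.

Agent $x$ becomes ready when it observes START, or when no set of at most $f$ agents other than $x$ meets all paths along which announcements have reached it. It fires when it is ready and, for some $F'\not\ni x$ with $|F'|\le f$, announcements have arrived along all $F'$-avoiding simple paths from other agents to $x$. Correct agents send boundedly many messages.

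Let $F$ be the faulty set. The first correct agent to become ready has observed START, since $F$ meets all paths along which announcements have reached it. This gives (U). If all correct agents become ready, they all fire, using $F'=F$. Moreover, a correct agent $v$ becomes ready provided that, for every $F''\not\ni v$ with $|F''|\le f$, some member of $\mathrm{reach}_v(F\cup F'')$ becomes ready.

If $f+1$ correct observers observe START, this proviso follows from (i), which gives (C). If a correct agent $u$ fires using $F'$, then all of $\mathrm{reach}_u(F\cup F')$ is ready. The proviso then follows from (ii), which gives (R). ∎
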